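\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Trend Estimation in Reflected Fractional SDE: a Pathwise Proof]
{A Pathwise Proof of the Risk Bound for the Trend Estimator in
Reflected Fractional SDE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Trend estimation ; Small noise ; Skorokhod reflection problem ;
Fractional Brownian motion}

\begin{abstract}
We give a short proof of Marie's risk bound for a kernel estimator of the
trend of a fractional SDE reflected in a moving interval. The estimator is an
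average of increments of the observed path, so its error can be bounded path
by path. The proof also improves the bound
$\e^2+h^2+\e^2h^{2H-2}$ to $\e^2+h^2$, with the supremum in time inside the
expectation.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{section_introduction}
Fix $T>0$, a Lipschitz function $b:\R\to\R$, a multifunction
$C:[0,T]\rightrightarrows\R$ which is Lipschitz for the Hausdorff distance,
and $x_0\in C(0)$. At noise level $\e>0$, one observes on $[0,T]$ the process
$X_\e$ given by
\begin{equation}\label{noisy}
\left\{
\begin{aligned}
X_\e(t)&=\int_0^t b(X_\e(s))\,ds+\e B(t)+Y_\e(t),\qquad Y_\e(0)=x_0,\\
-\dot Y_\e(t)&\in\mathcal N_{C(t)}(X_\e(t))\quad |DY_\e|\text{-a.e.}
\end{aligned}
\right.
\end{equation}
Here $B$ is a fractional Brownian motion with Hurst index $H\in\,]1/2,1[$,
the symbol $\mathcal N$ stands for the normal cone, and $\dot Y_\e$ is the
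density of the Stieltjes measure $DY_\e$ with respect to its total variation
$|DY_\e|$.

By a solution we mean a pair of continuous processes satisfying
\eqref{noisy}, with $Y_\e$ of bounded variation and $X_\e(t)\in C(t)$ at all
times. Existence and uniqueness are studied in Falkowski and S\l omi\'nski
\cite{FS} and Castaing et al.\ \cite{CMR}. Our estimates hold for any
solution, and are derived from this definition alone.

Let $(x,y)$ solve the noiseless problem
\begin{equation}\label{noiseless}
\left\{
\begin{aligned}
x(t)&=\int_0^t b(x(s))\,ds+y(t),\qquad y(0)=x_0,\\
-\dot y(t)&\in\mathcal N_{C(t)}(x(t))\quad |Dy|\text{-a.e.}
\end{aligned}
\right.
\end{equation}
Given a kernel $K$, that is, a probability density on $\R$, and a bandwidth
$h_\e>0$ tending to $0$ with $\e$, Marie \cite{Marie} estimates the trend
\[
\tau(t):=\int_0^t b(x(s))\,ds+y(t)-x_0=x(t)-x(0)
\]
by
\[
\widehat\tau_\e(t):=\frac1{h_\e}\int_0^t\int_0^T
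K\Big(\frac{s-r}{h_\e}\Big)\,dX_\e(s)\,dr .
\]
The main result of that paper, \cite[Theorem 3.4]{Marie}, is the bound
\begin{equation}\label{old_bound}
\sup_{t\in[0,T]}\E(|\widehat\tau_\e(t)-\tau(t)|^2)
\le\mathfrak c\,(\e^2+h_\e^2+\e^2h_\e^{2H-2}).
\end{equation}
Our purpose is to prove it more simply. The argument gives in fact
$\E(\sup_t|\widehat\tau_\e(t)-\tau(t)|^2)\le\mathfrak c\,(\e^2+h_\e^2)$;
see Theorem \ref{main}.

Without reflection, kernel estimation of the trend under small noise is
treated by Kutoyants \cite{Kutoyants} for Brownian motion, and by Mishra and
Prakasa Rao \cite{MP} for fractional Brownian motion. With reflection, the
only earlier proof of \eqref{old_bound} that we know is the one in
\cite{Marie}. It separates drift, noise and reflection, and bounds five error
terms. To do so it imports three results: the Lipschitz continuity of the
Skorokhod map (S\l omi\'nski and Wojciechowski \cite{SW}), a regularity
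theorem for perturbed sweeping processes (Castaing et al.\ \cite{CMMR}), and
a moment inequality for Wiener integrals (M\'emin et al.\ \cite{MMV}).

We use none of the three, and we do not estimate $Y_\e-y$. Instead we keep
$dX_\e$ in one piece. Then $\widehat\tau_\e(t)$ is an average of increments of
$X_\e$, while $\tau(t)$ is an increment of $x$. It remains to see that $X_\e$
is close to $x$ and that $x$ is Lipschitz. Each fact takes a few lines, by
looking at the last time two paths meet.

Both devices have precedents. The exchange of integrals that produces the
increments is made in \cite{Marie} for three of the five terms, though not for
the noise. The last-time argument is the classical proof of uniqueness in
Skorokhod's problem; see Karatzas and Shreve \cite[Lemma 3.6.14]{KS} and, for a
moving interval, Burdzy et al.\ \cite[Proposition 2.8]{BKR}. The simplification
comes from applying the first to $X_\e$ itself, and the second directly to the
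equations with drift.

Section \ref{section_preliminaries} collects what is needed about the
reflection and the integral against $X_\e$. The risk bound is proved in Section
\ref{section_trend_estimator}, which ends by recovering the asymptotic
distribution result of \cite{Marie} from the same formula.

\medskip
\noindent\textbf{Notations and basic properties:}
\begin{enumerate}
\item We write $K_h(v):=K(v/h)/h$ and $m_K:=\int_\R|v|K(v)\,dv$.
\item A path $f:[0,T]\to\R$ is extended to $\R$ by $f(0)$ on the left and by
$f(T)$ on the right. This changes neither its uniform norm $\|f\|_{\infty,T}$
nor its Lipschitz constant. We put $f(s,t):=f(t)-f(s)$.
\item For a closed interval $J$ and $z\in J$, the cone $\mathcal N_J(z)$
consists of the $n\in\R$ such that $n(z'-z)\le0$ for all $z'\in J$.
\item As in \cite{Marie}, for $L>0$, the condition $b\in\Theta_0(L)$ means that
$|b(0)|+\|b\|_{\rm Lip}\le L$.
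\item The uniform norm of a continuous Gaussian process on $[0,T]$ has moments
of all orders (Fernique \cite{Fernique}). Thus $\E(\|B\|_{\infty,T}^2)$ is a
finite number depending only on $H$ and $T$.
\end{enumerate}

\section{Preliminaries}\label{section_preliminaries}
From now on $b\in\Theta_0(L)$, and $C$ satisfies the following condition.

\begin{assumption}\label{assumption_C}
Each $C(t)$ is a nonempty compact interval $[\mathbf l(t),\mathbf u(t)]$.
\end{assumption}

This is \cite[Assumption 2.2]{Marie} without its condition on the interior of
$C(t)$, which the estimates do not need. The Hausdorff distance between $C(s)$
and $C(t)$ is $|\mathbf l(s,t)|\vee|\mathbf u(s,t)|$. So the Lipschitz constant
$\|C\|_{\rm Lip}$ of $C$ bounds those of $\mathbf l$ and $\mathbf u$. Put
\[
\Lambda:=\max\big\{\|C\|_{\rm Lip},\
L(1+\|\mathbf l\|_{\infty,T}\vee\|\mathbf u\|_{\infty,T})\big\},
\]
so that also $|b(x(t))|\le\Lambda$ for all $t$.

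The reflection enters only through a sign rule, which is the form it takes in
\cite[Definition 2.2]{BKR}. Let $(Z,W)$ be either $(X_\e,Y_\e)$ or $(x,y)$.
For $0\le s\le t\le T$,
\begin{equation}\label{sign}
\begin{aligned}
Z>\mathbf l\ \text{ on }]s,t]\quad&\Longrightarrow\quad W(s,t)\le0,\\
Z<\mathbf u\ \text{ on }]s,t]\quad&\Longrightarrow\quad W(s,t)\ge0.
\end{aligned}
\end{equation}
Indeed, $W(s,t)=\int_{]s,t]}\dot W\,d|DW|$, and the cone
$\mathcal N_{C(r)}(Z(r))$ lies in $\R_+$ if $Z(r)>\mathbf l(r)$, and in $\R_-$
if $Z(r)<\mathbf u(r)$.

\begin{lemma}\label{lipschitz}
Under Assumption \ref{assumption_C}, the path $x$ is $\Lambda$-Lipschitz.
\end{lemma}

\begin{proof}
Fix $0\le s<t\le T$. Let $r$ be the last time in $[s,t]$ at which
$x=\mathbf l$, and $r:=s$ if there is none. Either $r=s$ or
$x(s,r)\le\mathbf l(s,r)$, so $x(s,r)\le\Lambda(r-s)$. Since $x>\mathbf l$ on
$]r,t]$, \eqref{sign} gives $x(r,t)\le\int_r^tb(x(q))\,dq\le\Lambda(t-r)$.
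Adding, $x(s,t)\le\Lambda(t-s)$. The symmetric argument with $\mathbf u$ gives
$x(s,t)\ge-\Lambda(t-s)$.
\end{proof}

Since $K$ need not be smooth, let us specify the integral in
$\widehat\tau_\e$. As in \cite{Marie}, for a bounded Borel function $f$,
\[
\int_0^Tf\,dX_\e:=\int_0^Tf(s)b(X_\e(s))\,ds+\int_0^Tf\,dY_\e+\e\int_0^Tf\,dB,
\]
where the last term is a Wiener integral. Recall from
\cite[Section 5.1]{Nualart} that $f\mapsto\int_0^Tf\,dB$ is a linear map into
the closed span $\mathcal G$ of the variables $B(r)$ in $\mathbb L^2(\Omega)$,
that it sends $\mathbf 1_{]0,r]}$ to $B(r)$, and that
\begin{equation}\label{covariance}
\E\Big(\int_0^Tf\,dB\int_0^Tg\,dB\Big)
=H(2H-1)\int_0^T\!\!\int_0^Tf(s)g(q)|s-q|^{2H-2}\,ds\,dq .
\end{equation}
For a finite measure $\nu$ on $\R$ and a bounded Borel function $F$, almost
surely,
\begin{equation}\label{fubini}
\int_\R\int_0^TF(v,s)\,dX_\e(s)\,\nu(dv)
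=\int_0^T\int_\R F(v,s)\,\nu(dv)\,dX_\e(s).
\end{equation}
For the $ds$ and $dY_\e$ parts this is Fubini's theorem. The $dB$ parts of the
two sides belong to $\mathcal G$. By \eqref{covariance} and Fubini's theorem
they have the same covariance with every $B(r)$, so they coincide. (The
$\nu$-integral of Wiener integrals is taken in $\mathcal G$ or, equivalently,
along the paths of a jointly measurable version.)

\section{Convergence of the trend estimator}\label{section_trend_estimator}
We first compare the two paths. The next bound is the part of
\cite[Lemma 3.1]{Marie} that concerns $X_\e$, in pathwise form, proved here
without the Skorokhod map.

\begin{lemma}\label{stability}
Under Assumption \ref{assumption_C},
$\|X_\e-x\|_{\infty,T}\le2e^{LT}\e\|B\|_{\infty,T}$.
\end{lemma}

\begin{proof}
Put $\delta:=X_\e-x$, so that $\delta(0)=0$. Suppose that $\delta(t)>0$, and
let $s$ be the last zero of $\delta$ before $t$. On $]s,t]$ we have
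$\mathbf l\le x<X_\e\le\mathbf u$, hence $Y_\e(s,t)\le0\le y(s,t)$ by
\eqref{sign}. Subtracting \eqref{noiseless} from \eqref{noisy} on $[s,t]$,
\begin{align*}
|\delta(t)|=\delta(s,t)
&\le\int_s^t\big(b(X_\e(r))-b(x(r))\big)\,dr+\e B(s,t)\\
&\le L\int_0^t|\delta(r)|\,dr+2\e\|B\|_{\infty,T}.
\end{align*}
If $\delta(t)<0$, exchanging the two paths gives the same bound on
$|\delta(t)|$. Now apply Gronwall's lemma.
\end{proof}

\begin{assumption}\label{assumption_K}
The density $K$ is bounded, and $m_K<\infty$.
\end{assumption}

The kernels of \cite[Assumption 3.3]{Marie} are bounded with bounded support,
so they satisfy this condition.

\begin{theorem}\label{main}
Under Assumptions \ref{assumption_C} and \ref{assumption_K}, for
$b\in\Theta_0(L)$, the process $\widehat\tau_\e$ has a continuous version, and
almost surely
\begin{equation}\label{pathwise}
\|\widehat\tau_\e-\tau\|_{\infty,T}
\le4e^{LT}\e\|B\|_{\infty,T}+2\Lambda m_Kh_\e .
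\end{equation}
Consequently, with a constant $\mathfrak c$ depending only on $C$, $H$, $K$,
$L$ and $T$,
\begin{equation}\label{risk}
\E(\|\widehat\tau_\e-\tau\|_{\infty,T}^2)\le\mathfrak c\,(\e^2+h_\e^2).
\end{equation}
Hence \eqref{old_bound} holds, and $\widehat\tau_\e$ is consistent whenever
$h_\e\to0$.
\end{theorem}

\begin{proof}
Write $h=h_\e$ and fix $t\in[0,T]$. The substitution $v=(s-r)/h$ gives
\[
\int_0^tK_h(s-r)\,dr=\int_\R\mathbf 1_{]hv,\,t+hv]}(s)\,K(v)\,dv .
\]
Integrate this against $dX_\e(s)$ over $[0,T]$, and use \eqref{fubini} on each
side. Since $X_\e$ is constant on either side of $[0,T]$, we get
\begin{equation}\label{average}
\widehat\tau_\e(t)=\int_\R\big(X_\e(t+hv)-X_\e(hv)\big)K(v)\,dv .
\end{equation}
The right-hand side is the continuous version. By Lemmas \ref{stability} and
\ref{lipschitz}, for all $r$ and $v$,
\[
|X_\e(r+hv)-x(r)|\le2e^{LT}\e\|B\|_{\infty,T}+\Lambda h|v| .
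\]
Use this in \eqref{average} with $r=t$ and with $r=0$. As
$\tau(t)=x(t)-x(0)$ and $\int K=1$, we obtain \eqref{pathwise}. Squaring and
taking expectations gives \eqref{risk} with
$\mathfrak c=\max\{32e^{2LT}\E(\|B\|_{\infty,T}^2),\,8\Lambda^2m_K^2\}$.
\end{proof}

In particular, the condition $\e=o(h_\e^{1-H})$, under which consistency is
obtained in \cite{Marie}, can be dropped. The best rate that
\eqref{old_bound} can give is $\e^{2/(2-H)}$, whereas \eqref{risk} gives the
following.

\begin{corollary}\label{rates}
Under the assumptions of Theorem \ref{main}, the risk
$\E(\|\widehat\tau_\e-\tau\|_{\infty,T}^2)$ is $O(\e^{2/(2-H)})$ for
$h_\e=\e^{1/(2-H)}$, and $O(\e^2)$ for $h_\e=O(\e)$.
\end{corollary}

The first case contains \cite[Corollary 3.5]{Marie}. In the second case, the
rate is the one that Lemma \ref{stability} gives for the unsmoothed estimator
$X_\e-x_0$.

\medskip
The rest of the paper is not needed for Theorem \ref{main}. It shows that
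\eqref{sign} and \eqref{average} also yield the limits found in
\cite[Proposition 3.8]{Marie}, under the same extra condition on $C$.

\begin{assumption}\label{assumption_smooth}
In Assumption \ref{assumption_C}, the endpoints $\mathbf l$ and $\mathbf u$
are of class $C^1$, and $\mathbf l<\mathbf u$.
\end{assumption}

\begin{lemma}\label{derivative}
Under Assumption \ref{assumption_smooth}, $x$ has a right derivative
$x'_+(t)$ at every $t\in[0,T[$.
\end{lemma}

\begin{proof}
If $\mathbf l(t)<x(t)<\mathbf u(t)$, then $y$ is constant just after $t$ by
\eqref{sign}, and $x'_+(t)=b(x(t))$. Suppose that $x(t)=\mathbf l(t)$. For
$t'>t$ close to $t$,
\[
\max\Big\{\int_t^{t'}\mathbf l'(s)\,ds,\ \int_t^{t'}b(x(s))\,ds\Big\}
\le x(t,t')\le\int_t^{t'}\max\{\mathbf l'(s),b(x(s))\}\,ds .
\]
The lower bound follows from $x(t')\ge\mathbf l(t')$ and from \eqref{sign},
since $x<\mathbf u$ on $]t,t']$. For the upper bound, let $r$ be the last time
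in $[t,t']$ at which $x=\mathbf l$. Then $x(t,r)=\mathbf l(t,r)$, and
$x(r,t')\le\int_r^{t'}b(x(s))\,ds$ by \eqref{sign}. Dividing by $t'-t$ and
letting $t'\downarrow t$ gives $x'_+(t)=\max\{\mathbf l'(t),b(x(t))\}$.
Symmetrically, $x'_+(t)=\min\{\mathbf u'(t),b(x(t))\}$ if $x(t)=\mathbf u(t)$.
\end{proof}

Following \cite{Marie}, put
\[
\dot\gamma_\e(t):=\e\int_0^TK_{h_\e}(s-t)\,dB(s),\qquad
\gamma_\e(t):=\int_0^t\dot\gamma_\e(r)\,dr .
\]

\begin{proposition}\label{limits}
Under Assumptions \ref{assumption_K} and \ref{assumption_smooth}, suppose that
$K$ vanishes outside some interval $[0,A]$ and that $\e=o(h_\e)$. Let
$t\in[0,T[$. Then, in $\mathbb L^2$ as $\e\to0$,
\[
\frac{\widehat\tau_\e(t)-\tau(t)}{h_\e}\longrightarrow
m_K\big(x'_+(t)-x'_+(0)\big)
\qquad\text{and}\qquad
\frac{\gamma_\e(t)}{h_\e}\longrightarrow0 .
\]
Moreover, once $t+Ah_\e\le T$, the variable
$\e^{-1}h_\e^{1-H}\dot\gamma_\e(t)$ is centered Gaussian with variance
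\[
\sigma_{H,K}^2:=H(2H-1)\int_0^A\!\!\int_0^A|v-w|^{2H-2}K(v)K(w)\,dv\,dw .
\]
\end{proposition}

\begin{proof}
Write $h=h_\e$. By \eqref{average} and Lemma \ref{stability},
$(\widehat\tau_\e(t)-\tau(t))/h$ differs by at most
$4e^{LT}\|B\|_{\infty,T}\,\e/h$ from
\[
\int_0^A\frac{x(t,t+hv)-x(0,hv)}{h}\,K(v)\,dv .
\]
The quotient is bounded by $2\Lambda v$ in absolute value (Lemma
\ref{lipschitz}) and tends to $v(x'_+(t)-x'_+(0))$ (Lemma \ref{derivative}).
Dominated convergence gives the first limit. The computation leading to
\eqref{average}, with $\e B$ in place of $X_\e$, shows that
$|\gamma_\e(t)|\le2\e\|B\|_{\infty,T}$, which gives the second. Finally,
elements of $\mathcal G$ are centered Gaussian, and the variance follows from
\eqref{covariance} on substituting $s=t+hv$ and $q=t+hw$.
\end{proof}

For $h_\e=\e^{1/(2-H)}$ we have $\e=o(h_\e)$ and
$\e^{-1}h_\e^{1-H}=h_\e^{-1}$. Since $x'_+=b(x)+y'_+$, Proposition
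\ref{limits} gives both assertions of \cite[Proposition 3.8]{Marie} at every
$t\in[0,T[$, with $\dot y$ there read as the right derivative of $y$ in time.

\end{document}
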